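\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PRLsection}[1]{\emph{#1}---}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Real}{Re}

\begin{document}

\title{A Sharp Criterion for Storing Extensively Many Dynamical Attractors\\
in Nonreciprocal Associative Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a necessary and sufficient condition for a nonreciprocal associative
network to store an attractor among an extensive number of others. A Lyapunov
exponent, built from the mean neuronal gain along the attractor, must be
negative at every eigenvalue of the matrices that couple the patterns.
Retrieval then lasts for a time exponential in the network size, and one
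realization of the patterns serves all memories. The spectral-radius condition
recently obtained from dynamical mean-field theory is the special case of
eigenvalue one. It is sufficient for orthogonal couplings, but not necessary.
In continuous time and at low temperature, uniformly distributed eigenphases
limit rotation cycles to angles below $\pi/3$, whereas Hebbian blocks with
arbitrary antisymmetric parts store every linearly stable cycle. Finally,
coupling matrices whose square vanishes always meet the condition and can
emulate any smooth map. A linear number of prescribed attractors, chaotic ones
included, can therefore be stored to any accuracy.
\end{abstract}

\maketitle

A neural circuit that produces many rhythms must keep all of them in one set of
synapses, without letting the silent ones disturb the one being played. For
static memories with symmetric couplings~\cite{hopfield,ags}, rigorous results
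show that this interference is harmless up to a number of patterns proportional
to the number of neurons~\cite{newman,komlos,bovier}. For dynamical memories,
path-integral calculations have treated one long sequence~\cite{during} and
many cycles of equal length~\cite{mimura}, and mean-field theory has treated
rate networks with many low-rank components~\cite{marschall}. Purpose-built
architectures can hold superpolynomially many cycles~\cite{kumar}, but they do
not use Hebbian couplings between random patterns.

Aguilera and De Martino~\cite{source} recently derived a dynamical mean-field
theory for networks in which each of extensively many blocks of patterns
encodes its own attractor. For orthogonal blocks, their path-integral
calculation predicts that storage is possible when the response function $\chi$
has spectral radius below one, and impossible when the radius exceeds one.

Here we replace this prediction by a necessary and sufficient condition, proved
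for the microscopic network with arbitrary real blocks. It confirms the first
half of the prediction and shows that the second half fails in general. We then
use the condition to remove the restrictions on which attractors can be stored.
Our results decide whether the capacity is extensive; they do not compute the
critical load. All proofs are in the \emph{End Matter}.

\PRLsection{Model}
We use the network of Ref.~\cite{source} without external fields. Fix
$0<\beta<\infty$ and $0<\Delta\le1$. At each step, each of $N$ spins
$x_{i,t}=\pm1$ independently keeps its value with probability $1-\Delta$.
Otherwise it is redrawn with mean $\tanh\beta h_{i,t}$, where
\begin{equation}
h_{i,t}=\sum_{j\ne i}J_{ij}x_{j,t},\qquad
J_{ij}=\frac1N\sum_{\upsilon=0}^L
 \xi_{i,\upsilon}^\top A^\upsilon\xi_{j,\upsilon}.
\end{equation}
The patterns $\xi_{i,\upsilon}\in\{\pm1\}^{M_\upsilon}$ are independent and
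uniform. Their total number $P=\sum_\upsilon M_\upsilon$ is at most $\alpha N$.

The blocks $A^\upsilon$ are chosen freely from a \emph{library} $\cC$, by which
we mean a compact set of real square matrices of bounded size. They need not be
orthogonal, normal or invertible. We write $\Sigma$ for the set of all
eigenvalues of matrices in $\cC$.

\PRLsection{Crosstalk and order parameters}
Let $\xi_i\in\{\pm1\}^P$ collect all patterns at site $i$, and let
$\mu_t=N^{-1}\sum_i\xi_ix_{i,t}$. Once a target block $\upsilon$ is chosen,
$\mu_t$ splits into its overlaps $m_t$ with that block and a remainder $y_t$.
We call $r_t=\|y_t\|$ the \emph{crosstalk}. All norms are Euclidean or operator
norms unless marked.

For $w$ in any dimension and $\sigma$ a vector of independent uniform signs,
define the mean activity and mean gain
\begin{align}
F(w)&=\E[\sigma\tanh(\beta\sigma\cdot w)],\nonumber\\
\gamma(w)&=\beta\,\E[\sech^2(\beta\sigma\cdot w)].
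\end{align}
As $N\to\infty$, a single block $A\in\cC$ follows the usual overlap
map~\cite{coolen,source}
\begin{equation}
\Phi_A(m)=(1-\Delta)m+\Delta F(Am).
\end{equation}
An \emph{attractor} is a nonempty compact set $\cA=\Phi_A(\cA)$ with a compact
neighbourhood $U$ such that $\dist(\Phi_A^n(m),\cA)\to0$ uniformly for $m\in U$.

We say that $\cA$ is \emph{stored} in $\cC$ if for every $\varepsilon>0$ there
are constants $C,c,\delta,\alpha_0>0$ with the following property. Let
$\alpha\le\alpha_0$, and take any blocks from $\cC$ with $P\le\alpha N$. Outside
a set of patterns of probability $Ce^{-\alpha N}$, every block with
$\|A^\upsilon-A\|\le\delta$ and every cue with $m_0\in U$, $r_0\le\delta$ satisfy
\begin{subequations}\label{eq:stored}
\begin{align}
r_t&\le C\big(e^{-ct}r_0+\sqrt\alpha\big),\label{eq:sa}\\
\|m_{t+1}-\Phi_{A^\upsilon}(m_t)\|&\le C\big(r_t+\sqrt\alpha\big),\label{eq:sb}\\
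\dist(m_t,\cA)&\le\varepsilon\quad\text{if }t\ge C,\label{eq:sc}
\end{align}
\end{subequations}
for all $t\le e^{\alpha N/2}$, with probability at least $1-Ce^{-\alpha N/2}$
over the updates. The cue may depend on all the patterns, and suitable cues
exist near every point of $\cA$ (see \emph{End Matter}).

\PRLsection{Storage criterion}
The silent blocks feel the target only through its gain. A mode with eigenvalue
$\lambda$ is multiplied in $n$ steps by
\begin{equation}
p_n(\lambda,m)=\prod_{t=0}^{n-1}
 \big[1-\Delta+\Delta\lambda\,\gamma(A\Phi_A^t(m))\big].
\end{equation}
Its largest and smallest growth rates on the attractor are
\begin{align}
\Lambda_+(\lambda)&=\lim_{n\to\infty}\frac1n\log\max_{m\in\cA}|p_n(\lambda,m)|,
\nonumber\\
\Lambda_-(\lambda)&=\lim_{n\to\infty}\frac1n\log\min_{m\in\cA}|p_n(\lambda,m)|.
\end{align}
The limits exist in $[-\infty,\infty)$ by sub- and supermultiplicativity. They
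are transverse Lyapunov exponents of the kind used in synchronization
theory~\cite{ashwin,pecora}. Competition through a shared gain is also familiar
from mean-field studies of low-rank rate networks~\cite{beiran,marschall}. The
difficulty here is that there are of order $N$ transverse directions, with
quenched disorder acting on all of them.

\begin{theorem}\label{thm:main}
An attractor $\cA$ of a block $A\in\cC$ is stored in $\cC$ if and only if
\begin{equation}\label{eq:crit}
\Lambda_+(\lambda)<0\quad\text{for every }\lambda\in\Sigma .
\end{equation}
If each matrix in $\cC$ has such an attractor, then there is one $\alpha_0>0$
for which, with probability $1-O(e^{-\alpha_0N})$, all blocks of a network with
$P\le\alpha_0N$ are retrievable.
\end{theorem}

Failure of \eqref{eq:crit} could conceivably be visible only from specially
chosen cues. The next result excludes this when a positive fraction of the
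blocks is unstable along the whole attractor.

\begin{theorem}\label{thm:fail}
Suppose $\Lambda_-(\lambda_*)>0$. There is a disc $D$ centred at $\lambda_*$
such that, for each $\kappa>0$, there are $\varepsilon,\alpha_0,C>0$ with the
following property. Fix $\alpha\le\alpha_0$. Let the target be $A^0=A$, let
$P\le\alpha N$, and let at least $\kappa\alpha N$ other blocks have an eigenvalue
in $D$. For a set of patterns whose probability tends to one,
\begin{equation}
\Pr\Big[\max_{t\le C\log(1/\alpha)}r_t>\varepsilon\Big]\to1\qquad(N\to\infty),
\end{equation}
uniformly over all cues with $m_0\in U$.
\end{theorem}

The level $\varepsilon$ does not depend on $\alpha$. Reducing the load thus
delays the growth of crosstalk by at most a logarithmic time.

\PRLsection{Relation to the response function}
At zero load the response function of Ref.~\cite{source} is
$\chi_{t,s}=\Delta(1-\Delta)^{t-s-1}\gamma_s$ for $t>s$, where
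$\gamma_s=\gamma(Am_s)$. Expanding the product below gives
\begin{equation}
\sum_{n\ge1}\lambda^{n-1}[\chi^n]_{t,s}
=\Delta\gamma_s\prod_{s<j<t}(1-\Delta+\Delta\lambda\gamma_j).
\end{equation}
The entries of $\chi$ are nonnegative. So its spectral radius on bounded
sequences is below one exactly when this series is a bounded operator for some
$\lambda>1$. By compactness, that holds on every orbit in $\cA$ exactly when
$\Lambda_+(1)<0$. Since $\Lambda_+(\lambda)\le\Lambda_+(1)$ for $|\lambda|\le1$,
Theorem~\ref{thm:main} proves that the spectral-radius condition is sufficient
for orthogonal blocks. It is also necessary when $1\in\Sigma$.

Otherwise it can be far from necessary. Take $\cC=\{-1\}$, with one pattern per
block, and $\beta>\beta_c=(2-\Delta)/\Delta$. The overlap map has a cycle
$m_*\to-m_*\to m_*$, where $\tanh\beta m_*=\beta_cm_*>0$. Its gain $\gamma$ is
constant and lies in $(0,\beta_c)$ by concavity. Hence
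$|1-\Delta-\Delta\gamma|<1$, so the cycle is attracting and is stored. Yet
$\chi$ has spectral radius $\gamma$, which tends to $\beta_c$ as
$\beta\downarrow\beta_c$. At $\Delta=0.1$, the value used in
Ref.~\cite{source}, this limit is $19$.

\PRLsection{Encoding limit cycles}
As $\Delta\to0$, the overlaps follow the flow $\dot m=-m+F(Am)$. For a periodic
orbit, let $\bar\gamma$ be the average of $\gamma(Am)$ over one period. Write
$\Omega_\phi$ for the planar rotation by $\phi$, whose flow was studied in
Ref.~\cite{xue}.

\begin{theorem}\label{thm:cycles}
Near every linearly stable periodic orbit of the flow, $\Phi_A$ has an attractor
for small $\Delta$. Uniformly for bounded $\lambda$,
\begin{equation}\label{eq:small}
\Lambda_\pm(\lambda)=\Delta\big[\bar\gamma\Real\lambda-1+o(1)\big]
\qquad(\Delta\to0).
\end{equation}
(i) If $A=\nu I+B$ with $B^\top=-B$, then $\nu\bar\gamma<1$.\\
(ii) If $A=\Omega_\phi$ with $\pi/4<\phi<\pi/2$, such an orbit exists for all
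large $\beta$. As $\beta\to\infty$, its mean gain and period satisfy
\begin{equation}\label{eq:low}
\bar\gamma\to\frac1{2\cos\phi},\qquad
\mathcal T\to4\log\frac{\tan\phi+1}{\tan\phi-1},
\end{equation}
uniformly for $\phi$ in compact subintervals.
\end{theorem}

Take $\beta$ large and then $\Delta$ small. The cycle in (ii) is stored if
$\max\Real\Sigma<2\cos\phi$, and is not stored if the inequality is reversed.
For uniformly distributed eigenphases the threshold is therefore
\begin{equation}
\phi_c=\pi/3,
\end{equation}
and Theorem~\ref{thm:fail} applies above it. Reference~\cite{source} found about
$0.32\pi$ numerically, at finite $\beta$ and $\Delta$. With identical blocks,
by contrast, every $\phi\in(\pi/4,\pi/2)$ is stored. Spreading the eigenphases
can thus turn an extensive capacity into none.

Part (i) shows how to obtain diversity without this cost. All eigenvalues of
$\nu I+B$ have real part $\nu$. In a library of such blocks with a common $\nu$,
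every linearly stable cycle is therefore stored for small $\Delta$, at any
temperature and whatever the antisymmetric parts. For example, the blocks
$\Omega_\phi/\cos\phi$ store cycles with periods throughout any prescribed
compact range in $(0,\infty)$, and all of them are retrievable in one network.

\PRLsection{Encoding arbitrary attractors}
Condition~\eqref{eq:crit} sees the silent blocks only through their eigenvalues.
If all blocks satisfy $A^2=0$, then $\Sigma=\{0\}$ and
$\Lambda_+(0)=\log(1-\Delta)<0$, so every attractor is stored. Despite their
trivial spectrum, these blocks can produce any dynamics.

\begin{theorem}\label{thm:univ}
Fix $\beta$, $\Delta$ and $\varepsilon>0$. Let $g:\mathbb R^d\to\mathbb R^d$ be a
$C^1$ map sending a nonempty compact set $V$ into its interior. There are a
matrix $A$ with $A^2=0$, an affine readout $\pi$, and a map $\tilde g$ such that
\begin{equation}
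\pi\circ\Phi_A=\tilde g\circ\pi,\qquad
\|\tilde g-g\|_{C^1(V)}\le\varepsilon .
\end{equation}
Moreover, $\Phi_A$ has an attractor that $\pi$ maps onto
$\bigcap_n\tilde g^n(V)$.

For any family of such maps that is compact in the uniform norm on $V$, there
are $\alpha_1,c>0$ with the following property. Given $L\le\alpha_1N$ and
$g_0,\dots,g_L$ in the family, one can choose the blocks so that, whichever
block $\upsilon$ is cued, its readout $u_t$ obeys
\begin{equation}
u_t\in V,\qquad\|u_{t+1}-g_\upsilon(u_t)\|\le\varepsilon
\qquad(t\le e^{cN}).
\end{equation}
Cues are as in \eqref{eq:stored}, and the exceptional probabilities for the
patterns and the updates are $O(e^{-cN})$.
\end{theorem}

If $g$ is a diffeomorphism and $\bigcap_ng^n(V)$ is hyperbolic, structural
stability makes the readout attractor topologically conjugate to it for small
$\varepsilon$. Universal approximation of a \emph{single} system by a low-rank
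network is known~\cite{beiran}. The new point is that the approximating block
can be made spectrally invisible to all the others.

\PRLsection{Discussion}
Whether an attractor survives extensive loading is decided by its gain and by
the eigenvalues of the other blocks. The spectral radius of $\chi$ tests only
the eigenvalue one. Libraries that avoid it can store attractors excluded by
that test, and square-zero libraries exclude none.

Three limits should be noted. Our constants $\alpha_0$ are not optimized, so
Ref.~\cite{source} remains the guide to critical loads, including its value
$0.27$. Theorem~\ref{thm:fail} shows that crosstalk grows, not that the target
overlap vanishes. Finally, the blocks in Theorem~\ref{thm:univ} have large
entries and small, though $N$-independent, overlaps, so $\alpha_1$ deteriorates
with the required accuracy. The best trade-off between accuracy and load is open.

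\section*{End Matter}

Constants $C,c>0$ may change from line to line, but never depend on $N$ or
$\alpha$. We take $\alpha$ small and fix $a_*\ge1$ bounding the norms of all
matrices in $\cC$.

\PRLsection{A common gain for all blocks}
\begin{lemma}\label{lem:gain}
In every dimension, $\|F\|\le1$, $F$ is $\beta$-Lipschitz, $\gamma$ is
$\beta^2$-Lipschitz, and
\begin{equation}\label{eq:cubic}
|F_a(w)-\gamma(w)w_a|\le\tfrac23\beta^3|w_a|^3 .
\end{equation}
\end{lemma}
\begin{proof}
The first three claims follow from $\E(\sigma\cdot u)^2=\|u\|^2$ and
Cauchy--Schwarz. Put $f=\tanh(\beta\,\cdot)$ and $S=\sum_{b\ne a}\sigma_bw_b$.
Then
\begin{align*}
F_a(w)&=\tfrac12\E\int_{-w_a}^{w_a}f'(S+u)\,du,\\
\gamma(w)w_a&=\tfrac12w_a\,\E[f'(S+w_a)+f'(S-w_a)].
\end{align*}
The second line is the trapezoid rule for the first. Its error is at most
$|w_a|^3\|f'''\|_\infty/3$, and $\|f'''\|_\infty=2\beta^3$.
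\end{proof}

\PRLsection{Uniform control of the disorder}
Let $X$ be the $N\times P$ matrix with rows $\xi_i$, and define
\begin{equation}
Z(w)=\frac1N\sum_i\xi_i\tanh(\beta\xi_i\cdot w)-F(w).
\end{equation}
We use two standard bounds~\cite[Theorems 4.6.1 and 2.8.1]{vershynin}. First,
$\|X\|\le\sqrt N+C(\sqrt P+\sqrt s)$ with probability at least $1-2e^{-s}$.
Second, an average of $N$ independent centred variables of subexponential norm
at most $K$ has modulus at most $CK(\sqrt{s/N}+s/N)$, with probability at least
$1-2e^{-s}$.

\begin{lemma}\label{lem:chain}
For fixed $v\in\mathbb R^P$ and $R>0$, with probability at least
$1-Ce^{-\alpha N}$,
\[
\sup_{\|w-v\|\le R}\|Z(w)-Z(v)\|\le CR\sqrt\alpha .
\]
The constant does not depend on $v$ or $R$.
\end{lemma}
\begin{proof}
For a unit vector $u$, the summands in $u\cdot[Z(w)-Z(w')]$ are centred versions
of variables bounded by $\beta|\xi_i\cdot u|\,|\xi_i\cdot(w-w')|$. Their
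subexponential norms are at most $C\|w-w'\|$. A $1/2$-net of the unit sphere
gives
\[
\|Z(w)-Z(w')\|\le C\|w-w'\|\big(\sqrt{s/N}+s/N\big)
\]
except with probability $2\cdot5^Pe^{-s}$. Take nets of the ball with mesh
$2^{-k}R$ and at most $(3\cdot2^k)^P$ points, starting from $\{v\}$ at $k=0$.
Link each point at level $k\ge1$ to a nearest point at level $k-1$, and apply the
bound to that link with $s=5k\alpha N$. The total failure probability is at most
$\sum_k2e^{-k\alpha N}\le Ce^{-\alpha N}$, since $\alpha N\ge1$. Along any chain
the increments sum to at most
$CR\sum_k2^{-k}(\sqrt{k\alpha}+k\alpha)\le CR\sqrt\alpha$. Continuity of $Z$
finishes the proof.
\end{proof}

Since $Z(0)=0$, the event
\begin{equation}
\mathcal E=\Big\{\|X\|\le2\sqrt N,\
 \sup_{\|w\|\le2a_*}\|Z(w)\|\le C\sqrt\alpha\Big\}
\end{equation}
has probability at least $1-Ce^{-\alpha N}$. It does not refer to a target. We
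work on $\mathcal E$, where $\|\mu_t\|\le2$ for every spin configuration.

\PRLsection{One step of the microscopic dynamics}
Put $\mathbb A=\operatorname{diag}(A^0,\dots,A^L)$, $w_t=\mathbb A\mu_t$ and
$\gamma_t=\gamma(w_t)$. Excluding the diagonal coupling gives
$h_{i,t}=\xi_i\cdot w_t-d_ix_{i,t}$, where
$|d_i|=|\xi_i^\top\mathbb A\xi_i|/N\le a_*\alpha$. Let $\tilde x_{t+1}$ be
$x_{t+1}$ minus its conditional mean, and let $\eta_t=X^\top\tilde x_{t+1}/N$.
Then
\begin{equation}\label{eq:step}
\mu_{t+1}=(1-\Delta)\mu_t+\Delta[F(w_t)+Z(w_t)]+\eta_t+o_t,
\end{equation}
where the diagonal contributes $\|o_t\|\le2\beta a_*\alpha$.

Given the past, the coordinates of $\tilde x_{t+1}$ are independent and each
lies in an interval of length two. Hoeffding's inequality gives
$\Pr[u\cdot\eta_t>s]\le e^{-Ns^2/8}$ for unit $u$. A $1/2$-net then yields
\begin{equation}\label{eq:thermal}
\|\eta_t\|\le C\sqrt\alpha
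\end{equation}
except with conditional probability $e^{-\alpha N}$.

Let $\hat A$ be $\mathbb A$ without the target block. Whenever
\eqref{eq:thermal} holds, Lemma~\ref{lem:gain} and \eqref{eq:step} give
\begin{align}
m_{t+1}&=\Phi_{A^\upsilon}(m_t)+O(r_t+\sqrt\alpha),\label{eq:m}\\
\gamma_t&=\gamma(A^\upsilon m_t)+O(r_t),\label{eq:g}\\
y_{t+1}&=[(1-\Delta)I+\Delta\gamma_t\hat A]y_t+O(r_t^3+\sqrt\alpha).\label{eq:y}
\end{align}
Here we used $F(w,0)=(F(w),0)$. The cubic term comes from the vector $\psi_t$ of
non-target coordinates of $F(w_t)-\gamma_tw_t$. By \eqref{eq:cubic},
$\|\psi_t\|\le\|\psi_t\|_1\le Cr_t^3$.

\PRLsection{Perturbed orbits and cues}
Call a finite or infinite sequence $(m_t,\gamma_t)$ a \emph{$\theta$-orbit} if
$m_0\in U$, $0\le\gamma_t\le\beta$, $\|m_{t+1}-\Phi_A(m_t)\|\le\theta$, and
$|\gamma_t-\gamma(Am_t)|\le\theta$.

\begin{lemma}\label{lem:orbit}
For all $n$ and $\varepsilon'>0$ there are $\theta>0$ and $t_0$ such that, on
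every $\theta$-orbit and for every $s\ge t_0$, some $m\in\cA$ satisfies
$\|m_s-m\|\le\varepsilon'$ and
$|\gamma_{s+j}-\gamma(A\Phi_A^j(m))|\le\varepsilon'$ for $0\le j<n$.
\end{lemma}
\begin{proof}
Take $\iota>0$ so small that the closed $\iota$-neighbourhood of $\cA$ lies in
$U$. Choose $t_0\ge1$ so that $\Phi_A^t(U)$ is within $\iota/2$ of $\cA$ for
$t\ge t_0$. Since $\Phi_A$ is Lipschitz, for small $\theta$ a $\theta$-orbit
stays within $\iota/2$ of the true orbit for $2t_0$ steps. Restarting at
multiples of $t_0$ keeps it within $\iota$ of $\cA$ from time $t_0$ on.
Lipschitz continuity over $n$ more steps gives the claim if $\iota$ and $\theta$
are small enough.
\end{proof}

Each $m\in\cA$ has a backward orbit $m_{-1},m_{-2},\dots$ in $\cA$, so
\begin{equation}\label{eq:cue}
m=\Delta\sum_{j\ge0}(1-\Delta)^jF(Am_{-1-j})=\E[\sigma f_m(\sigma)].
\end{equation}
Here $f_m$ is the corresponding convex combination of the functions
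$\tanh(\beta\sigma\cdot Am_{-1-j})$. In particular $\|m\|\le1$ and
$\max|f_m|<1$. Draw spins independently with means $f_m(\xi_{i,\upsilon})$. The
bound on $Z$ and the argument for \eqref{eq:thermal} give
$\|m_0-m\|+r_0\le C\sqrt\alpha$ with probability at least $1-e^{-\alpha N}$. So
for small $\alpha$, cues exist for every relevant block on $\mathcal E$.

\PRLsection{Proof of Theorem~\ref{thm:main}}
Assume \eqref{eq:crit}. For each $\lambda\in\Sigma$, some $n$ gives
$\max_\cA|p_n|\le1/2$ on a disc around $\lambda$. A finite cover and a common
multiple give one $n$ that works within a distance $d>0$ of $\Sigma$. On that
set, $|p_{kn}|\le2^{-k}$.

For $B\in\cC$ of size $M$, write $p_{kn}(B,m)$ as a Cauchy integral over the
boundary of the union of the discs of radius $d$ around its eigenvalues. This
boundary has length at most $2\pi dM$, and on it
$\|(z-B)^{-1}\|\le\|z-B\|^{M-1}/d^M$. Thus $\|p_{kn}(B,m)\|\le C2^{-k}$
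uniformly. Replacing $n$ by a multiple, we have $\|p_n(B,m)\|\le1/4$ on
$\cC\times\cA$.

By Lemma~\ref{lem:orbit} and uniform continuity, we can choose $\theta,t_0$ so
that every $\theta$-orbit is within $\varepsilon$ of $\cA$ after $t_0$, and its
products of $n$ consecutive factors after $t_0$ have norm at most $1/2$. All
other factors are bounded, and $\hat A$ is block diagonal. Hence
\begin{equation}
\Big\|\prod_{s\le j<t}[(1-\Delta)I+\Delta\gamma_j\hat A]\Big\|\le Ce^{-2c(t-s)}
\end{equation}
along every $\theta$-orbit.

With probability at least $1-2e^{-\alpha N/2}$, \eqref{eq:thermal} holds for all
$t\le e^{\alpha N/2}$. Let $\rho$, $\delta$ and $\alpha_0$ be small. By
\eqref{eq:m} and \eqref{eq:g}, the target follows a $\theta$-orbit as long as
$r_t\le\rho$. Up to and including the first time at which $r_t>\rho$,
\eqref{eq:y} therefore gives
\[
r_t\le C_1e^{-2ct}r_0+C_1\sum_{s<t}e^{-2c(t-1-s)}(\rho^2r_s+\sqrt\alpha),
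\]
with $C_1$ independent of $\rho$ and $\delta$. Decrease $\rho$ until
$C_1\rho^2e^c/(1-e^{-c})\le1/2$, and put $C_2=2C_1/(1-e^{-2c})$. Induction on
$t$ gives $r_t\le C_2(e^{-ct}r_0+\sqrt\alpha)$. Now decrease $\delta$ and
$\alpha_0$ until $C_2(\delta+\sqrt{\alpha_0})\le\rho$. Then $r_t$ never exceeds
$\rho$, and all of \eqref{eq:stored} follows.

For the simultaneous statement, cover $\cC$ by finitely many of the resulting
$\delta$-balls and take the smallest $\alpha_0$. The same event $\mathcal E$
serves all of them.

Conversely, suppose $\cA$ is stored. Fix $m\in\cA$ and $B\in\cC$, and consider
the network with just the blocks $A$ and $B$. For small $y$, draw initial spins
independently with means $f_m(\xi_{i,0})+\xi_{i,1}\cdot y$. As $N\to\infty$, the
initial overlaps tend to $(m,y)$. Equation~\eqref{eq:step}, applied with load
bound $N^{-1/2}$, shows that for each fixed $t$ the overlaps converge in
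probability to $\Phi_{A\oplus B}^t(m,y)$. Apply \eqref{eq:sa} with fixed
$\alpha$, let $N\to\infty$, and then let $\alpha\to0$. The second component of
this orbit must have norm at most $Ce^{-ct}\|y\|$. It vanishes at $y=0$, where
its derivative in $y$ is $p_t(B,m)$. Hence $\|p_t(B,m)\|\le Ce^{-ct}$, and
$\Lambda_+(\lambda)\le-c$ for every eigenvalue of $B$. \qed

\PRLsection{Proof of Theorem~\ref{thm:fail}}
The idea is that nothing in the subsequent dynamics can cancel the thermal noise
injected at a single step. Below, constants are also independent of
$\varepsilon$ and $\kappa$.

Choose $n$ with $\min_\cA|p_n(\lambda_*,m)|\ge4$. The individual factors of
$p_n$ are then bounded away from zero on $\cA$. Lemma~\ref{lem:orbit} supplies
$D,\theta,t_0$ such that, along any $\theta$-orbit, a product of $s$ consecutive
factors $1-\Delta+\Delta\lambda\gamma_t$ after $t_0$ has modulus at least
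$e^{cs}/C$ for all $\lambda\in D$.

Put $T=\lceil c^{-1}\log(1/\alpha)\rceil$. Let $E$ be the event that
$r_t\le\varepsilon$ and \eqref{eq:thermal} hold for $t\le t_0+T+1$. Since
\eqref{eq:thermal} fails with vanishing probability, it suffices to show that
$\Pr(E)\to0$. For small $\varepsilon,\alpha$, the target follows a $\theta$-orbit
on $E$. Condition on the history up to $t_0$ and relabel that time as zero. All
estimates below are uniform in this history.

Each of $k\ge\kappa\alpha N$ blocks has an eigenvalue $\lambda_j\in D$ with a
unit left eigenvector. Use these vectors as the rows of a complex $k\times P$
matrix $Q$. They have disjoint supports, so $\|Q\|\le1$. The variable
$\|Q\xi_i\|^2$ is a sum of $k$ independent bounded terms of mean one. By
Hoeffding's inequality we may assume that $\|Q\xi_i\|^2\ge k/2$ for all $i$.

Fix a finite $\varepsilon$-net of the vectors of norm at most $2a_*$ supported on
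the target block. Apply Lemma~\ref{lem:chain} at each net point, with
$R=(1+a_*)\varepsilon$. On $E$, each $w_s$ is within $R$ of a net point $v_s$.
With $z_s=Q\mu_s$, Eq.~\eqref{eq:step} becomes
\begin{align*}
z_{s+1}&=b_sz_s+u_s,\\
u_s&=Q[\eta_s+\Delta Z(v_s)+\Delta\psi_s+e_s].
\end{align*}
Here $b_s=\operatorname{diag}(1-\Delta+\Delta\gamma_s\lambda_j)$ and
$\|e_s\|\le C(\varepsilon\sqrt\alpha+\alpha)$.

Write $z_1=\bar z+\zeta$, where $\bar z$ is the conditional mean and
$\zeta=Q\eta_0$. Put $W_s=(b_1\cdots b_s)^{-1}$, so that $\|W_s\|\le Ce^{-cs}$
on $E$. Then
\begin{equation}\label{eq:back}
\zeta=W_Tz_{T+1}-\bar z-\sum_{s=1}^TW_su_s .
\end{equation}
We take the inner product with $\zeta$, keeping $\alpha,\varepsilon,T$ fixed as
$N\to\infty$. Note that $\|\zeta\|\le4$. For any vector $u$ determined by time
$s$, conditional independence gives
\begin{equation}\label{eq:var}
\E_s|\langle u,Q\eta_s\rangle|^2\le4\|u\|^2/N .
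\end{equation}
Four kinds of term tend to zero in probability on $E$.

(a) The term $\langle\zeta,\bar z\rangle$ does so by \eqref{eq:var} with $s=0$.

(b) So does $\langle\zeta,W_sQ\eta_s\rangle$ for $s\ge1$, because $\zeta$ and
$W_s$ are determined by time $s$. In applying \eqref{eq:var}, replace $W_s$ by
zero whenever it is undefined or violates its bound.

(c) Where it obeys its bound, $W_s$ is a Lipschitz function of
$(\gamma_1,\dots,\gamma_s)\in[0,\beta]^s$, with a constant independent of $N$.
Given the patterns, the possible vectors $W_sQZ(v_s)$ are thus covered, at any
accuracy, by a number of balls bounded independently of $N$. Applying
\eqref{eq:var} to their centres disposes of $\langle\zeta,W_sQZ(v_s)\rangle$.

(d) Hoeffding's inequality gives $\|\zeta\|_\infty\le C\sqrt{(\log N)/N}$ with
probability tending to one, while $\|Q\psi_s\|_1\le\|\psi_s\|_1\le C$. This
disposes of $\langle\zeta,W_sQ\psi_s\rangle$.

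The remaining terms in \eqref{eq:back} have total norm at most
$C(\varepsilon\sqrt\alpha+\alpha)$. On $E$, therefore,
\begin{equation}\label{eq:upper}
\|\zeta\|^2\le C(\varepsilon\sqrt\alpha+\alpha)\|\zeta\|+o_{\Pr}(1).
\end{equation}

For a lower bound, note that $\sum_ih_{i,0}^2\le CN$. At least half the sites
thus have $\operatorname{Var}(x_{i,1})\ge\Delta\sech^2\beta h_{i,0}\ge c$, and
\[
\E\|\zeta\|^2=N^{-2}\sum_i\operatorname{Var}(x_{i,1})\|Q\xi_i\|^2
\ge c\kappa\alpha .
\]
Also $\|\zeta\|^2=\tilde x_1^\top H\tilde x_1$ for a real symmetric $H$ with
$\|H\|\le4/N$. A quadratic form in independent bounded centred variables has
variance at most $C\operatorname{Tr}H^2$, which here is $O(1/N)$. Hence
$\|\zeta\|^2\ge c\kappa\alpha/2$ with probability tending to one. This
contradicts \eqref{eq:upper} once $\varepsilon$ and $\sqrt{\alpha_0}$ are small
multiples of $\sqrt\kappa$. Thus $\Pr(E)\to0$. \qed

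\PRLsection{Proof of Theorem~\ref{thm:cycles}}
We use an elementary fact. If $U$ is nonempty and compact, and
$\Phi^j(U)\subset\operatorname{int}U$ for $n\le j<2n$, then
$\bigcap_k\overline{\bigcup_{j\ge k}\Phi^j(U)}$ is an attractor with
neighbourhood $U$.

Fix $\iota>0$ and a small compact neighbourhood $U$ of the periodic orbit inside
its basin. Choose $\tau$ so large that the flow maps $U$ into its interior at
all times $t\ge\tau$, and that the average gain over $[0,\tau]$ is within
$\iota$ of $\bar\gamma$ for every start in $U$. The map $\Phi_A$ is the Euler
scheme for the flow, and converges to it uniformly on bounded time intervals.
For small $\Delta$, the fact above applies with $n=\lceil\tau/\Delta\rceil$.
Moreover,
\[
\log|1-\Delta+\Delta\lambda\gamma|=\Delta(\gamma\Real\lambda-1)+O(\Delta^2),
\]
so $n^{-1}\log|p_n|=\Delta[\bar\gamma\Real\lambda-1+O(\iota)]$ throughout $U$.
Both $\Lambda_\pm$ lie between the extrema of this quantity, which proves
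\eqref{eq:small}. These estimates persist for matrices near $A$, so one
threshold on $\Delta$ serves a compact library.

(i) The Jacobian $DF$ is symmetric and its diagonal entries all equal $\gamma$.
For $A=\nu I+B$ of size $M$, the flow thus has divergence $M(\nu\gamma-1)$. By
Liouville's formula, $M(\nu\bar\gamma-1)$ is the sum of the real parts of the
Floquet exponents, which is negative.

(ii) Put $\mathsf c=\cos\phi$, $\mathsf s=\sin\phi$ and
$f=\tanh(\beta\,\cdot)$. With $w=\Omega_\phi m$ and $(u,v)=(w_1-w_2,w_1+w_2)$,
the flow is
\begin{align*}
\dot u&=-u+\mathsf cf(u)-\mathsf sf(v),\\
\dot v&=-v+\mathsf sf(u)+\mathsf cf(v),
\end{align*}
and $\gamma=[f'(u)+f'(v)]/2$. It is invariant under quarter turns. We use the
return-map method for switching networks~\cite{glass}.

Start at $(0,-\varrho)$ with $\varrho\in[\mathsf c,3\mathsf c]$. For
$f=\operatorname{sgn}$, the solution reaches $(R(\varrho),0)$ at time
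$\log[1+\varrho/(\mathsf s-\mathsf c)]$, where
\[
R(\varrho)=\frac{(\mathsf s+\mathsf c)\varrho}{\mathsf s-\mathsf c+\varrho}.
\]
For large finite $\beta$, in the strip $|u|\le\iota$ near the start,
\begin{equation}\label{eq:strip}
\dot u=\mathsf s+\mathsf cf(u)+O(\iota)+o(1).
\end{equation}
This is bounded below because $\mathsf s>\mathsf c$. The same equation holds for
$v$ in the strip $|v|\le\iota$ near the end. The strips are therefore crossed
transversally in time $O(\iota)$. Between them the vector field converges
uniformly. Letting $\beta\to\infty$ and then $\iota\to0$, the passage time and
the continuous return map converge uniformly to the expressions above.

The function $R(\varrho)-\varrho$ changes sign at its only positive zero,
$2\mathsf c$. So for large $\beta$ the return map has a fixed point tending to
$2\mathsf c$. By symmetry it gives a periodic orbit, whose period tends to
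$4\ell$ with $\ell=\log[(\mathsf s+\mathsf c)/(\mathsf s-\mathsf c)]$.

Outside its strip, $f'$ tends uniformly to zero. By \eqref{eq:strip}, each of
the four crossings in a period contributes
\[
\int f'\,dt\ \longrightarrow\ \int_{-1}^1\frac{df}{\mathsf s+\mathsf cf}
=\frac{\ell}{\mathsf c}.
\]
Thus $\bar\gamma\to1/(2\mathsf c)$. The nontrivial Floquet exponent is
$2(\mathsf c\bar\gamma-1)\to-1$, so the orbit is linearly stable. All estimates
are uniform when $\mathsf c$ and $\mathsf s-\mathsf c$ are bounded below. \qed

\PRLsection{Proof of Theorem~\ref{thm:univ}}
Translate coordinates so that $V\subset\{u_1\ge2\}$. The function
$G(u)=[g(u)-(1-\Delta)u]/\Delta$ then agrees near $V$ with an odd $C^1$ function
that vanishes near the origin. Approximate the latter in $C^1$, on a large ball,
by an odd polynomial. Its linear part is small and can be dropped. Powers of
linear forms span the homogeneous polynomials of each degree. So $G$ is
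arbitrarily close in $C^1(V)$ to a finite sum
\begin{equation}
\hat G(u)=\sum_j\mathbf c_j\,\ell_j(u)^{n_j},
\end{equation}
with $\mathbf c_j\in\mathbb R^d$, linear forms $\ell_j$, and odd $n_j\ge3$.

We extract these powers by scaled differences, as in the classical proof of
universal approximation~\cite{leshno}. Two more things are needed here: the
patterns interact inside $F$, and the matrix must square to zero.

Introduce one pattern for each pair $(j,k)$ with $1\le k\le(n_j+1)/2$. Choose
weights satisfying
\begin{equation}\label{eq:vand}
\sum_k\omega_{jk}k^r=\delta_{r,n_j}\qquad(r=1,3,\dots,n_j).
\end{equation}
This is an invertible Vandermonde system in $k^2$. Write
$\tanh x=\sum_nt_nx^n$, where $t_n\ne0$ for all odd $n$. For small $h>0$, define
linear maps $S$ and $W$ by
\begin{align}
(Su)_{jk}&=k\,\ell_j(u),\nonumber\\
Wm&=\sum_j\frac{\mathbf c_j\sum_k\omega_{jk}m_{jk}}
 {n_j!\,t_{n_j}^2(\beta h)^{n_j}} .
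\end{align}
The case $r=1$ of \eqref{eq:vand} gives $WS=0$. Hence $A=hSW$ satisfies $A^2=0$.
Furthermore $W\circ\Phi_A=\tilde g\circ W$, where
\[
\tilde g(u)=(1-\Delta)u+\Delta WF(hSu).
\]

To expand $F$, use
\[
\E[\sigma_ae^{z\sigma\cdot w}]=\tanh(zw_a)\prod_b\cosh(zw_b).
\]
Write the product as $\sum_iq_i(w)z^i$. Its coefficients do not depend on $a$,
and $q_0=1$. The coefficient of $h^n$ in $F_a(hw)$ is therefore
\[
n!\,t_n\beta^n\sum_{r\le n}t_rw_a^r\,q_{n-r}(w).
\]
Set $w=Su$ and sum over $k$ with the weights $\omega_{jk}$. By \eqref{eq:vand},
all orders below $n_j$ cancel, and order $n_j$ leaves
$n_j!\,t_{n_j}^2\beta^{n_j}\ell_j(u)^{n_j}$. Since $F$ is odd and analytic,
$WF(hSu)=\hat G(u)+O(h^2)$ in $C^1$ on bounded sets. Thus $\tilde g$ is as close
to $g$ as required, and maps $V$ into its interior. The readout $\pi$ is $W$
followed by the inverse translation.

Let $U=\{m:\|m\|\le2,\ Wm\in V\}$. Since $\|F\|\le1$, the map $\Phi_A$ sends $U$
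into its interior. Its attractor $\bigcap_n\Phi_A^n(U)$ projects into
$\bigcap_n\tilde g^n(V)$. Conversely, a point $u_0$ of the latter set has a
backward orbit $u_{-i}$ in $V$. The vectors
\[
m_{-i}=\Delta\sum_{j\ge0}(1-\Delta)^jF(hSu_{-i-1-j})
\]
have norm at most one and satisfy $Wm_{-i}=u_{-i}$ by telescoping. They form a
backward orbit of $\Phi_A$ in $U$. So the attractor is nonempty and the
projection is onto.

Finally, consider a compact family of maps. Decrease $\varepsilon$ below the
distance from all the sets $g(V)$ to the complement of $V$. Apply the
construction, with accuracy $\varepsilon/3$, to a finite $\varepsilon/3$-net of
the family. This gives a finite library with $\Sigma=\{0\}$, to which
Theorem~\ref{thm:main} applies. Assign to each $g_\upsilon$ the block of a
nearest net point. By \eqref{eq:sa} and \eqref{eq:sb},
\[
\|u_{t+1}-\tilde g(u_t)\|\le C\|W\|(r_0+\sqrt\alpha)\le\varepsilon/3
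\]
once $r_0$ and the fixed load bound $\alpha$ are small. The two claims about
$u_t$ follow by induction on $t$. The blocks have bounded size, so $P\le\alpha N$
permits a number of them proportional to $N$. \qed

\end{document}
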